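\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\g}{\mathfrak g}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\id}{\mathrm{id}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title[Equations driven by the multivariate fBm]{Differential equations driven by the multivariate fractional Brownian motion}
\author{Claude}
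\date{Autonomous unpublished manuscript}

\begin{abstract}
The multivariate fractional Brownian motion has correlated components with different Hurst exponents, and in general it is not time reversible. We determine, for all admissible parameters, which differential equations it can drive. The solutions with mollified noise converge, after a renormalization of the drift, if and only if the vector fields satisfy finitely many explicit relations between Lie brackets of length two and three. If these relations fail, no finite set of counterterms even gives tightness. In the interior of the parameter set the criterion is that $V_i$ and $V_j$ commute whenever $H_i+H_j\le1/2$. One explicit counterterm, proportional to the asymmetry parameters, is then enough, however small the Hurst exponents are. At maximal correlation a cancellation occurs, and the classical threshold $1/4$ for a canonical rough path drops to $1/6$. We also prove the rates conjectured by Dugo, Giorgio and Pigato for their high frequency estimator of the asymmetry parameter, and we find its limit laws.
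\end{abstract}

\maketitle

\section{Introduction}

In this paper we decide when the equation
\begin{equation}\label{sde}
dX_t=V_0(X_t)\,dt+\sum_{i=1}^dV_i(X_t)\,dB^i_t
\end{equation}
makes sense as a limit of equations with mollified noise, $B$ being a multivariate fractional Brownian motion (mfBm). Each $B^i$ is a fractional Brownian motion (fBm) with its own exponent $H_i$. Each pair of components is coupled through a correlation $\rho_{ij}$ and an asymmetry parameter $\eta_{ij}$. Dugo, Giorgio and Pigato \cite{DGP} use this noise to define the multivariate fractional Ornstein--Uhlenbeck process (mfOU), for which $V_1,\dots,V_d$ are constant. They point out that a theory of \eqref{sde} is missing, and leave it open \cite[Section 2.4]{DGP}. There are two obstacles. The exponents met in volatility modelling are often below $1/4$, where Gaussian rough path theory stops. Moreover, when $\eta_{ij}\ne0$ and $H_i+H_j\le1$, even the mean of the L\'evy area diverges.

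Our main result, Theorem \ref{main}, is a necessary and sufficient condition. It applies to every mfBm and to every given family of vector fields in $C_b^\infty$. The local expansion of a solution contains iterated integrals of order up to $1/\min_iH_i$, but the condition only involves brackets of length two and three. For a nondegenerate mfBm it reads
\begin{equation}\label{comm}
[V_i,V_j]=0\qquad\text{whenever }H_i+H_j\le\tfrac12 .
\end{equation}
In this case we compute the counterterm, which is linear in $\eta$. For a degenerate mfBm the condition can be strictly weaker. In particular, there are mfBm's with distinct exponents, all below $1/4$, that can drive every equation.

The same renormalized area governs a statistical problem. The high frequency estimator of $\eta_{12}$ in \cite{DGP} is a discrete L\'evy area. Simulations led the authors to conjecture that, for the mfBm, its rate is $\sqrt n$ if $H_1+H_2<1/2$ and $n^{1-H_1-H_2}$ above this value. We prove this, with a logarithmic correction at $1/2$.

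\emph{Related work:} The mfBm is studied in \cite{LPS,ACLP,DP} and applied to volatility in \cite{DGP2,BYZ}. If all the $V_i$, $i\ge1$, commute, then \eqref{sde} can be solved for any continuous driver \cite{Doss,Suss}. For independent components with a common exponent, Coutin and Qian \cite{CQ} construct the canonical rough path when $H>1/4$ and show that the area diverges otherwise. For $H\le1/4$ other lifts exist \cite{NT}, but none is both local and square integrable \cite{CF}. Hairer \cite{Hai} shows that if the amplitude of the noise is sent to zero at the right speed, a diffusion along the brackets appears. This picture underlies our proof of necessity.

Drifts along Lie brackets caused by irreversibility appear in \cite{FGL}, and divergent ones in \cite{BCF}. The general renormalization theorems \cite{CH,HS} require, for a general equation \eqref{sde}, that all $H_i>1/4$. Below this value, the closest results concern a Brownian motion and a correlated fractional process adapted to its filtration. Renormalized approximations of the corresponding It\^o integrals are obtained in \cite{BFGMS}, and a joint rough path is built by It\^o integration in \cite{BFGJ}. Tindel and Unterberger \cite{TU} lift the analytic fBm for every $H$, and we borrow their use of holomorphy.

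We bound iterated integrals by induction with the Poincar\'e inequality. This idea is due to \cite{LOTT}; see also \cite{HS}. Gassiat and Klose \cite{GK} applied it to Gaussian rough paths with independent components and regularity above $1/4$. The new step here is to isolate the part of the Malliavin derivative that can diverge and to find exactly when it vanishes. The deterministic estimate in Appendix \ref{appB} follows \cite{Dav,Bai}.

\medskip

We write $\|\cdot\|$ for the norm of $L^2(\Omega)$, $B_{s,t}=B_t-B_s$, $H_{ij}=H_i+H_j$ and $H_*=\min_iH_i$. Vector fields are identified with first order operators, so that $[V,W]=VW-WV$. The space $C_b^\infty$ consists of the vector fields on $\R^q$ that are bounded together with all their derivatives. Constants $C$ may change from line to line.

\medskip

\emph{Outline:} Section \ref{sec:main} states the results on \eqref{sde}, and Section \ref{sec:est} the result on the estimator. Section \ref{sec:out} lists what remains open. The proofs are in Section \ref{sec:proofs}. The appendices contain the Gaussian and the deterministic tools.

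\section{Definition of the equation and main results}\label{sec:main}

\subsection{The driving noise}
Let $H_1,\dots,H_d\in(0,1)$. The mfBm with unit variances is the centered Gaussian process with
\begin{equation}\label{cov}
\E[B^i_tB^j_s]=\tfrac12\big(R_{ij}(t)+R_{ij}(-s)-R_{ij}(t-s)\big),
\end{equation}
where $R_{ij}(t)=(\rho_{ij}+\eta_{ij}\operatorname{sign}t)|t|^{H_{ij}}$ if $H_{ij}\neq1$, and $R_{ij}(t)=\rho_{ij}|t|-\eta_{ij}t\log|t|$ if $H_{ij}=1$. Here $\rho$ is symmetric with unit diagonal and $\eta$ is antisymmetric. Define a Hermitian matrix $Q$ by
\[
2\pi Q_{ij}=\begin{cases}\Gamma(H_{ij}+1)\big(\rho_{ij}\sin\frac{\pi H_{ij}}2+\ii\,\eta_{ij}\cos\frac{\pi H_{ij}}2\big),&H_{ij}\ne1,\\[2pt]
\rho_{ij}+\ii\frac\pi2\eta_{ij},&H_{ij}=1.\end{cases}
\]
The parameters are admissible exactly when $Q$ is positive semidefinite. Writing $Q=MM^*$, one then has \cite{ACLP,DP}
\begin{equation}\label{spec}
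B^i_t=\sum_{a=1}^d\int_\R\frac{e^{\ii t\xi}-1}{\ii\xi}\,|\xi|^{\frac12-H_i}\big(M_{ia}\mathbf 1_{\xi>0}+\overline{M_{ia}}\mathbf 1_{\xi<0}\big)Z_a(d\xi).
\end{equation}
The $Z_a$ are independent complex Gaussian white noises with $Z_a(-d\xi)=\overline{Z_a(d\xi)}$ and $\E|Z_a(d\xi)|^2=d\xi$. We call $B$ \emph{nondegenerate} if $\det Q>0$.

\subsection{The regularized equation and the criterion}
A \emph{mollifier} is a real function $\varphi\in L^1(\R)$ with $\int\varphi=1$ whose Fourier transform satisfies $|\partial^k\hat\varphi(\xi)|\le C_k(1+|\xi|)^{-1-k}$ for all $k\ge0$. For $\eps\in(0,1]$ let $B^\eps=\eps^{-1}\varphi(\cdot/\eps)*B$, which has $C^1$ paths. Schwartz functions of integral one are mollifiers. So is $e^{-t}\mathbf 1_{t>0}$, and for this choice $\dot B^\eps$ is the mfOU of \cite{DGP} with all mean reversion and volatility parameters equal to $1/\eps$. Given $V_1,\dots,V_d\in C_b^\infty$ and a drift $U\in C_b^\infty$, we consider
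\begin{equation}\label{ode}
\dot X_t=U(X_t)+\sum_{i=1}^dV_i(X_t)\dot B^{i,\eps}_t,\qquad X_0=x,\quad t\in[0,1].
\end{equation}
For $u\in\mathbb C^d$ and $\theta\in\{H_1,\dots,H_d\}$, let $W^\theta_u=\sum_{i:\,H_i=\theta}u_iV_i$.

\begin{definition}
The fields $V_1,\dots,V_d$ are \emph{compatible with $B$ at weight $w$} if, for all $u,v,z$ in the range of $Q$,
\begin{align}
&\sum_{i,j:\,H_{ij}=w}u_i\overline{v_j}\,[V_i,V_j]=0,\label{C2}\\
&\big[[\overline{W^{\theta_1}_u},W^{\theta_2}_v],W^{\theta_3}_z\big]=0\qquad\text{whenever }\theta_1+\theta_2+\theta_3=w.\label{C3}
\end{align}
They are \emph{compatible with $B$} if this holds for every $w\le1/2$.
\end{definition}

\begin{theorem}\label{main}
Let $B$ be any mfBm, $\varphi$ a mollifier and $V_1,\dots,V_d\in C_b^\infty$. The following are equivalent.
\begin{itemize}
\item[(a)] The fields are compatible with $B$.
\item[(b)] There are deterministic linear combinations $C^\eps$ of the iterated brackets of $V_{i_1},\dots,V_{i_n}$ with $\frac12<H_{i_1}+\dots+H_{i_n}\le1$ such that, for every $V_0\in C_b^\infty$, the solution of \eqref{ode} with $U=V_0-C^\eps$ converges in probability as $\eps\to0$, uniformly in $(t,x)$.
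\item[(c)] There are a sequence $\eps_n\to0$ and deterministic drifts $U_n$, lying in a finite dimensional subspace of $C_b^\infty$, such that for every $x$ the corresponding solutions of \eqref{ode} are tight in $C([0,1];\R^q)$.
\end{itemize}
When these hold, $C^\eps$ can be chosen so that the limit does not depend on $\varphi$, and so that $C^\eps=0$ if $\eta=0$. Moreover, $U_n+C^{\eps_n}$ is bounded for every sequence as in \textup{(c)}.
\end{theorem}

The limit $X$ that we construct is our solution of \eqref{sde}. It can be described without approximations.

\begin{proposition}\label{intrinsic}
In the compatible case there are $N\in\mathbb N$ and random operators
\[
\mathbf P_{s,t}=1+\sum_{n=1}^N\ \sum_{i_1,\dots,i_n=0}^d\mathbf S^{i_1\dots i_n}_{s,t}\,V_{i_1}\cdots V_{i_n},
\]
whose coefficients have all moments and depend only on the increments of $B$ in $[s,t]$, with the following property. Almost surely, for every $x$, the limit $X$ is the only path with $X_0=x$ and $X_t=(\mathbf P_{s,t}\id)(X_s)+o(t-s)$, uniformly in $0\le s<t\le1$.
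\end{proposition}

\subsection{The nondegenerate case and the counterterm}
Let $\Phi(x)=\int\varphi(x+y)\varphi(y)\,dy$. Set $c^\eps_{ij}=0$ if $H_{ij}>1$, and
\begin{equation}\label{cij}
c^\eps_{ij}=\frac{\eta_{ij}}2\times\begin{cases}H_{ij}\,\eps^{H_{ij}-1}\int\Phi(x)|x|^{H_{ij}-1}dx,&H_{ij}<1,\\[2pt]
\log\frac1\eps-1-\int\Phi(x)\log|x|\,dx,&H_{ij}=1.\end{cases}
\end{equation}
The first integral is positive, because $\hat\Phi=|\hat\varphi|^2$. For the mfOU regularization and $H_{ij}<1$ one gets $c^\eps_{ij}=\frac12\Gamma(H_{ij}+1)\eta_{ij}\eps^{H_{ij}-1}$.

\begin{theorem}\label{explicit}
Condition \eqref{comm} implies compatibility, and is equivalent to it if $B$ is nondegenerate. Under \eqref{comm}, the conclusions of Theorem \ref{main} and Proposition \ref{intrinsic} hold with
\[
C^\eps=\sum_{i<j}c^\eps_{ij}\,[V_i,V_j].
\]
In particular, under \eqref{comm} the solutions converge for all $x$ without renormalization if and only if $\sum_{i<j:\,H_{ij}=w}\eta_{ij}[V_i,V_j]=0$ for every $w\le1$.
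\end{theorem}

\subsection{Noises that can drive every equation}
The largest admissible correlation between two components is
\[
\rho_{\max}(H_i,H_j)=\frac{\sqrt{\Gamma(2H_i+1)\Gamma(2H_j+1)\sin\pi H_i\sin\pi H_j}}{\Gamma(H_{ij}+1)\sin(\pi H_{ij}/2)}.
\]

\begin{corollary}\label{universal}
Suppose that no two components of $B$ coincide up to sign. The statements \textup{(a)--(c)} hold for all families of vector fields if and only if every pair $i\ne j$ satisfies one of the following conditions:
\begin{itemize}
\item $H_i+H_j>\frac12$;
\item $H_i+H_j+\min(H_i,H_j)>\frac12$, $\ \eta_{ij}=0$ and $|\rho_{ij}|=\rho_{\max}(H_i,H_j)$.
\end{itemize}
In this case the renormalized iterated integrals of $B^\eps$ converge to a weakly geometric rough path over $B$.
\end{corollary}

\subsection{Comments}

\begin{remark}[The threshold $1/6$]
Take $d=2$, $1/6<H_1<H_2\le1/4$, $\eta_{12}=0$ and $\rho_{12}=\rho_{\max}(H_1,H_2)$. Then every equation has a limit, with no counterterm, and the rough path is local. This contrasts with the result of \cite{CF} for independent components. For any smaller value of $|\rho_{12}|$, only commuting fields can be driven.
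\end{remark}

\begin{remark}[Multivariate rough volatility]
Let $H_1,\dots,H_k$ be arbitrary and $H_j=1/2$ for $j>k$. Consider log-volatilities $Y$ and log-prices $P$, with coefficients in $C_b^\infty$:
\[
dY^i=b_i(Y,P)\,dt+\nu_i(Y^i)\,dB^i\quad(i\le k),\qquad dP=\mu(Y,P)\,dt+\sum_{j>k}\sigma_j(Y,P)\,dB^j .
\]
Condition \eqref{comm} holds, so the model is defined for all admissible $\rho$ and $\eta$. No causality assumption on $B$ is needed. The correction of order $\eps^{H_i-1/2}$ found in \cite{BFGMS} corresponds to the terms $i\le k<j$ of $C^\eps$.

Now let $\nu_1$ depend also on $Y^2$, with $\nu_2\,\partial_2\nu_1\not\equiv0$ and $H_1+H_2\le1/2$. For a nondegenerate noise no renormalized limit exists. Thus one very rough volatility may enter the drift of another, but not its volatility of volatility.
\end{remark}

\begin{remark}
Some restriction on $U_n$ is needed in (c). On the line, the drift $-a_n\sin(nx)$ with $a_n$ large enough freezes any equation at its starting point.
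\end{remark}

\section{Estimation of the asymmetry parameter}\label{sec:est}

Let $d=2$, $H=H_1+H_2$ and $\eta=\eta_{12}$. Applied to the mfBm, the high frequency estimator of \cite[Section 3.2]{DGP} is
\[
\tilde\eta_n=\frac1{n\Delta^{H}}\sum_{k=0}^{n-1}\big(B^1_{k\Delta}B^2_{(k+1)\Delta}-B^1_{(k+1)\Delta}B^2_{k\Delta}\big).
\]
By self-similarity its law does not depend on $\Delta$. Put $f_{ij}(\xi)=Q_{ij}\xi^{-1-H_{ij}}$ for $\xi>0$, $f_{ij}(-\xi)=\overline{f_{ij}(\xi)}$, and $F_{ij}(\xi)=\sum_{l\in\mathbb Z}f_{ij}(\xi+2\pi l)$.

\begin{theorem}\label{estimator}
Let $B$ be nondegenerate and $H\ne1$.
\begin{itemize}
\item If $H<\frac12$, then $\sqrt n(\tilde\eta_n-\eta)\overset d\to\mathcal N(0,\sigma^2)$, where
\[
\sigma^2=8\pi\int_{-\pi}^\pi\sin^2\xi\,\big(F_{11}F_{22}-\Re F_{12}^2\big)(\xi)\,d\xi\in(0,\infty).
\]
\item If $H=\frac12$, then $\sqrt{n/\log n}\,(\tilde\eta_n-\eta)\overset d\to\mathcal N\big(0,16\pi(Q_{11}Q_{22}-\Re Q_{12}^2)\big)$.
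\item If $H>\frac12$, then $n^{1-H}(\tilde\eta_n-\eta)\overset d\to\mathcal L$, where the $L^2$ limit
\[
\mathcal L=\lim_{\eps\to0}\Big(\int_0^1\big(B^{1,\eps}_{0,u}\dot B^{2,\eps}_u-B^{2,\eps}_{0,u}\dot B^{1,\eps}_u\big)du-2c^\eps_{12}\Big)
\]
has mean $-\eta$, has positive variance and is not Gaussian.
\end{itemize}
In particular, $\tilde\eta_n$ is consistent for $H<1$ and inconsistent for $H>1$.
\end{theorem}

\section{Summary and outlook}\label{sec:out}

We have characterized the equations that an mfBm can drive. The answer depends only on the Hurst exponents, the range of $Q$, and the brackets of length at most three. Time irreversibility is the only source of counterterms. We have not treated unbounded coefficients, or discretization schemes for the nonlinear equation. For incompatible fields we prove that the paths are not tight, which leaves open the behaviour of $X_t$ at a fixed time.

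\section{Proofs and technical results}\label{sec:proofs}

The labels (G1)--(G5) refer to Appendix \ref{appA}.

\subsection{A moment bound}
By a \emph{graded algebra} we mean a finite dimensional real associative algebra $\A=\R1\oplus\A_+$, where $\A_+=\bigoplus_{w>0}\A_w$ and $\A_w\A_{w'}\subset\A_{w+w'}$. The real numbers $w>0$ with $\A_w\neq0$ are its \emph{weights}, and $y^{(w)}$ is the component of $y$ in $\A_w$. Since $\A_+$ is nilpotent, $\exp$ and $\log$ are polynomials. The \emph{signature} of a continuous path $\ell:\R\to\A_+$ is the solution of
\[
\partial_tS_{s,t}=S_{s,t}\,\ell_t,\qquad S_{s,s}=1 .
\]
It satisfies $S_{s,u}S_{u,t}=S_{s,t}$ for all real $s,u,t$.

We take a stationary process with continuous paths of the form
\[
\ell_t=b+\zeta_t,\qquad \zeta_t=\sum_a\int_\R e^{\ii t\xi}m_a(\xi)Z_a(d\xi).
\]
Here $b\in\A_+$, and $m_a\in L^2(\R;\A_+\otimes\mathbb C)$ is smooth away from $0$, with $m_a(-\xi)=\overline{m_a(\xi)}$. The coordinates of $S$ lie in a fixed finite sum of Wiener chaoses. By (G1), the norm of a product is therefore bounded by a constant times the product of the norms. We use this without further mention.

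Fix a real, even, smooth function $\chi$ supported in $\{\frac12\le|\xi|\le1\}$, with $\int_0^\infty\chi(r)^2\frac{dr}r=1$. For $0<r\le1$ define
\[
\psi_{r,a}(v)=\int_\R e^{\ii v\xi}\chi(r\xi)m_a(\xi)\,d\xi,\qquad
\Theta_{r,a}(u)=\int_\R S_{u,v}\,\psi_{r,a}(v-u)\,S_{v,u}\,dv .
\]
The law of $\Theta_{r,a}(u)$ does not depend on $u$, and we write $\Theta_{r,a}=\Theta_{r,a}(0)$.

\begin{proposition}\label{moment}
Suppose that $1$ is not a weight, that $b$ and the $m_a$ have only components of weight less than $1$, and that for all $a$:
\begin{itemize}
\item[(A1)] $\int_{-1}^1|m_a|^2\le K$, and $|\partial^km_a^{(w)}(\xi)|\le K_k|\xi|^{\frac12-w-k}$ for $|\xi|\ge\frac12$, all $k\ge0$ and all $w$;
\item[(A2)] $\int_0^1\|\Theta^{(w)}_{r,a}\|^2\frac{dr}r\le K$ for $w\le\frac12$;
\item[(A3)] $|\E(\log S_{0,1})^{(w)}|\le K$ for $w<1$.
\end{itemize}
Then, with $C$ depending only on $\A$, $d$, $K$ and $(K_k)$,
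\begin{equation}\label{bound}
\|S^{(w)}_{s,t}\|\le C|t-s|^w(1+|t-s|)^C\qquad\text{for all }w\text{ and all }s,t\in\R.
\end{equation}
\end{proposition}

\begin{proof}
We fix $w$ and assume \eqref{bound} for all smaller weights. By stationarity, multiplicativity and $S_{t,s}=S_{s,t}^{-1}$, it is enough to treat $s=0<t\le1$. We omit the index $a$ and the sums over it.

\emph{The variance.} By Duhamel's formula, the Malliavin derivative of $S_{0,t}$ is
\[
D(\xi)=\int_0^tS_{0,v}\,e^{\ii v\xi}m(\xi)\,S_{v,t}\,dv .
\]
Its component $D^{(w)}$ involves only components of $S$ of weight less than $w$. Set
\[
G_r(u)=\int_\R e^{-\ii u\xi}\chi(r\xi)D(\xi)\,d\xi=\int_0^tS_{0,v}\,\psi_r(v-u)\,S_{v,t}\,dv .
\]
For $|\xi|\ge1/t$ we have $\int_0^t\chi(r\xi)^2\frac{dr}r=1$. Hence (G2) and Plancherel's identity give
\begin{equation}\label{poinc}
\|S^{(w)}_{0,t}-\E S^{(w)}_{0,t}\|^2\le\int_{|\xi|\le1/t}\|D^{(w)}(\xi)\|^2d\xi+\int_0^t\int_\R\|G^{(w)}_r(u)\|^2\,du\,\frac{dr}r .
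\end{equation}
Below, $w'$ runs over the weights in $(0,w]$. By induction $\|D^{(w)}(\xi)\|\le C\sum_{w'}t^{1+w-w'}|m^{(w')}(\xi)|$. Only $w'<1$ contribute, and for these (A1) gives $\int_{|\xi|\le1/t}|m^{(w')}|^2\le Ct^{2w'-2}$. So the first term in \eqref{poinc} is at most $Ct^{2w}$.

By (A1) and integration by parts, for every $k$,
\begin{equation}\label{psi}
|\psi_r^{(w')}(v)|\le C_k\,r^{w'-\frac32}(1+|v|/r)^{-k}.
\end{equation}
Write
\[
G_r(u)=\mathbf 1_{[0,t]}(u)\,S_{0,u}\Theta_r(u)S_{u,t}+E_r(u).
\]
Up to sign, $E_r(u)$ is the integral of $S_{0,v}\psi_r(v-u)S_{v,t}$ over $v\notin[0,t]$ if $u\in[0,t]$, and over $v\in[0,t]$ otherwise. In both cases $|v-u|\ge\operatorname{dist}(u,\{0,t\})$. Also $|v|$ and $|v-t|$ are at most $t(1+|v-u|/r)$, because $r\le t$. By induction and \eqref{psi},
\[
\|E_r^{(w)}(u)\|\le C\sum_{w'}t^{w-w'}r^{w'-\frac12}\Big(1+\frac{\operatorname{dist}(u,\{0,t\})}r\Big)^{-1}.
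\]
The contribution of $E_r$ to \eqref{poinc} is thus at most $C\sum_{w'}t^{2w-2w'}\int_0^tr^{2w'-1}dr\le Ct^{2w}$. The other part of $G_r$ contributes at most
\[
C\sum_{w'}t^{1+2w-2w'}\int_0^t\|\Theta_r^{(w')}\|^2\frac{dr}r .
\]
The last integral is at most $Ct^{2w'-1}$. For $w'\le1/2$ this follows from (A2). For $w'>1/2$ it follows from $\|\Theta_r^{(w')}\|\le Cr^{w'-1/2}$, a consequence of \eqref{psi} and the induction hypothesis. Therefore \eqref{poinc} is at most $Ct^{2w}$.

\emph{The mean.} Let $\mu(t)=\E S^{(w)}_{0,t}$. Multiplicativity, stationarity and induction give
\begin{equation}\label{add}
|\mu(s+t)-\mu(s)-\mu(t)|\le C(s+t)^w,\qquad s,t\ge0,\quad s+t\le1.
\end{equation}
If $w>1$, then $\ell^{(w)}=0$, so $\mu(t)=o(t)$ as $t\to0$. Hence $\mu(t)=\sum_{k\ge0}2^k\big(\mu(2^{-k}t)-2\mu(2^{-k-1}t)\big)$, and $|\mu(t)|\le Ct^w$.

If $w<1$, then $|\mu(1)|\le C$ by (A3), since $S^{(w)}-(\log S)^{(w)}$ is a polynomial in components of smaller weight. From $|\mu(2^{-k-1})|\le\frac12|\mu(2^{-k})|+C2^{-kw}$ we get $|\mu(2^{-k})|\le C2^{-kw}$. Applying \eqref{add} along the binary expansion of $t$ gives $|\mu(t)|\le Ct^w$.
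\end{proof}

\subsection{The algebra of the vector fields}\label{sec:alg}
Set
\[
\alpha=H_*/4,\qquad N=\lfloor1/\alpha\rfloor,\qquad\gamma=(N+1)\alpha\in(1,2).
\]
Let $h$ be the smallest $w\le1/2$ at which compatibility fails, and let $h=1/2$ if there is none. Call $w\le1/2$ \emph{regular} if compatibility holds at all weights up to and including $w$. So the regular weights are those $w\le1/2$ in the compatible case, and those $w<h$ otherwise.

Consider the free algebra on letters $e_0,\dots,e_d$. Give $e_0$ the weight $2h$ and $e_i$ the weight $\min(H_i,2h)$ for $i\ge1$. All these weights are at least $H_*$. Let $\A$ be the quotient by the ideal generated by
\begin{itemize}
\item the words of length greater than $N$, and
\item the Lie polynomials in $e_1,\dots,e_d$ that are homogeneous in length and in weight and vanish under $e_i\mapsto V_i$.
\end{itemize}
Then $\A$ is graded by weight, by length, and by the number of letters $e_0$. We write $y^{[n]}$ for the component of length $n$. Let $\g$ and $\g'$ be the Lie subalgebras generated by $e_0,\dots,e_d$ and by $e_1,\dots,e_d$.

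Given any $V_0$, the substitution $e_i\mapsto V_i$ in words of length at most $N$ defines a linear map $y\mapsto V[y]$ from $\A$ to differential operators. It sends $\g$ to vector fields. If $\ell$ takes values in $\g$, so does $\log S_{s,t}$. Indeed, its term of degree $n$ in $\ell$ is a combination of integrals of Lie monomials in $\ell_{v_1},\dots,\ell_{v_n}$ \cite{Str}.

Choose $\delta>0$ so small that $N\delta<H_*/2$ and that $\lambda=(1-\delta)/(2h)$ satisfies, for all weights $w$,
\begin{equation}\label{delta}
w>h\ \Rightarrow\ \lambda w-\delta>\tfrac12,\qquad\qquad w>2h\ \Rightarrow\ \lambda w-\delta>1 .
\end{equation}
Note that $\lambda\ge1/2$. Let $\A^\lambda$ be $\A$ with all weights multiplied by $\lambda$. Superscripts $(w)$ will always refer to the original weights. When Proposition \ref{moment} applies in $\A^\lambda$, it gives
\begin{equation}\label{lam}
\|S^{(w)}_{s,t}\|\le C(t-s)^{\lambda w},\qquad0\le s\le t\le1 .
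\end{equation}
In particular $\|S^{[n]}_{s,t}\|\le C(t-s)^{2n\alpha}$. For a submultiplicative norm, the function $y\mapsto\max_{n\ge1}(n!\,|y^{[n]}|)^{1/n}$ is subadditive under products in $1+\A_+$. Kolmogorov's dyadic chaining and (G1) then bound every moment of
\[
\mathcal K(S)=\max_{1\le n\le N}\ \sup_{0\le s<t\le1}\frac{|S_{s,t}^{[n]}|^{1/n}}{(t-s)^{\alpha}}
\]
in terms of the constant in \eqref{lam}.

For $\eps,T\in(0,1]$ and $c\in\g'$ we use the path
\begin{equation}\label{ell}
\ell_t=e_0-c+\zeta_t,\qquad\zeta_t=\sum_{i=1}^dT^{H_i}\dot B^{i,\eps}_te_i .
\end{equation}
By \eqref{spec}, for $\xi>0$,
\begin{equation}\label{m}
m_a(\xi)=\hat\varphi(\eps\xi)\sum_\theta T^\theta\xi^{\frac12-\theta}y^\theta_a,\qquad y_a^\theta=\sum_{i:\,H_i=\theta}M_{ia}e_i .
\end{equation}
The columns of $M$ span the range of $Q$. At regular weights the relations \eqref{C2} and \eqref{C3} hold in $\A\otimes\mathbb C$, with $e_i$ in place of $V_i$. The next lemma is the only place where they are used.

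\begin{lemma}\label{cancel}
Suppose that $c$ has no component of regular weight. Then, for every regular $w$,
\[
\Theta^{(w)}_{r,a}=0\qquad\text{and}\qquad\E(\log S_{0,t})^{(w)}=0 .
\]
For $n\ge4$, the component of $\log S_{0,t}$ of weight $h$ and length $n$ is a constant plus an element of the $n$th chaos.
\end{lemma}

\begin{proof}
Call the elements $y_a^\theta$ positive and their conjugates negative. Consider a Lie monomial with $n\ge3$ such entries, in which both signs occur and any three entries have regular total weight. We claim that it vanishes.

By \eqref{C3} and its conjugate, the bracket of two entries of opposite signs commutes with each remaining entry. By the Jacobi identity we may assume that the monomial is $[\dots[[y_1,y_2],y_3],\dots,y_n]$. Let $y_k$ be the first entry whose sign differs from that of $y_1$. If $k=2$, then $[[y_1,y_2],y_3]=0$. If $k\ge3$, apply the derivation $\ad y_k$ to the bracket of $y_1,\dots,y_{k-1}$. In each resulting term one entry $y_j$ is replaced by $[y_k,y_j]$, which commutes with the others. This proves the claim.

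Split $\zeta=\zeta^++\zeta^-$ and $\psi_{r,a}=\psi^++\psi^-$ according to the sign of $\xi$. By \eqref{m}, $\zeta^+$ and $\psi^+$ are combinations of positive elements, and $\zeta^-,\psi^-$ are their conjugates. Fix a regular $w$ and work modulo weights greater than $w$, so that $\ell=\zeta$. Then
\[
\Theta_{r,a}=\sum_{n\ge0}\int_\R I_n(v)\,\psi_{r,a}(v)\,dv,\qquad I_0=\id,\quad I_n(v)=\int_0^vI_{n-1}(u)\ad(\zeta_u)\,du .
\]
The term $n=0$ vanishes because $\chi(0)=0$. The term $n=1$ equals
\[
2\pi\sum_{a'}\int_\R\frac{\chi(r\xi)}{\ii\xi}\,[m_{a'}(\xi),m_a(-\xi)]\,Z_{a'}(d\xi),
\]
and $[m_{a'}(\xi),m_a(-\xi)]=0$ by \eqref{m} and \eqref{C2}.

For $n\ge2$, the claim leaves only $\int_\R I_n^+(v)\psi^+(v)\,dv$ and its conjugate, where $I^+_n$ is built from $\zeta^+$. As a function with values in any $L^p(\Omega)$, $p<\infty$, the process $\zeta^+$ has a bounded continuous extension to the closed upper half-plane, holomorphic in the interior. Hence $I_n^+$ extends holomorphically, with polynomial growth. The function $\psi^+$ is entire and decays faster than any power in the closed upper half-plane. By Cauchy's theorem the integral is zero. Thus $\Theta_{r,a}^{(w)}=0$.

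We turn to $\log S_{0,t}$. Its part of length one is centered. So is its part of length two, because the bracket $[\zeta_u,\zeta_v]$ has mean
\[
\sum_a\int_\R e^{\ii(u-v)\xi}[m_a(\xi),m_a(-\xi)]\,d\xi=0 .
\]
In length $n\ge3$, the claim leaves only monomials in $\zeta^+$ alone or in $\zeta^-$ alone. Since $\E[\zeta_u^+\otimes\zeta_v^+]=0$, these belong to the $n$th chaos by (G3), and are centered.

Finally, at weight $h$ the element $c$ contributes only the constant $-tc^{(h)}$. For $n\ge4$, any three entries of a monomial of weight $h$ have total weight less than $h$. So the same argument applies.
\end{proof}

The component $(\log S_{0,1})^{(w)}$ equals $-c^{(w)}$ plus terms that involve only components of $c$ of smaller weight. Every word of length at least two containing $e_0$ has weight greater than $2h$. Hence there is a unique $c\in\g'$, with weights at most $2h$, such that
\begin{equation}\label{center}
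(\E\log S_{0,1}-e_0)^{(w)}=0\qquad\text{for all }w\le2h .
\end{equation}
We call it the \emph{centering counterterm}. By Lemma \ref{cancel} and induction, it has no component of regular weight.

If $\eta=0$, the centering counterterm is zero. Indeed $Q$ is then real, so $(-\zeta_{1-t})_t$ has the law of $\zeta$. The signatures of these two paths over $[0,1]$ are inverse to each other, so their logarithms are centered.

\subsection{Convergence}\label{sec:conv}

\begin{proof}[Proof of \textup{(a)}$\Rightarrow$\textup{(b)} and of Proposition \ref{intrinsic}]
Here $h=1/2$ and we take $T=1$. Let $c^\eps\in\g'$ have weights in $(\frac12,1]$, and let $S^\eps$ be the signature of \eqref{ell}. We only assume that, for some $g\in\A$ independent of $\eps$ and $\varphi$,
\begin{equation}\label{adm}
|(\E\log S^\eps_{0,1}-g)^{(w)}|\le C\eps^\delta\qquad\text{for }w\le1 .
\end{equation}
The centering counterterm has this property. With $C^\eps=V[c^\eps]$ and $U=V_0-C^\eps$, equation \eqref{ode} reads $\dot X_t=V[\ell_t](X_t)$.

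Let $\ell,S$ correspond to $(\varphi,\eps)$, and $\tilde\ell,\tilde S$ to a second pair $(\tilde\varphi,\tilde\eps)$ with $\tilde\eps\le\eps$. Consider the algebra spanned by the identity and the upper triangular $2\times2$ matrices with entries in $\A_+$. Give a diagonal entry in $\A_w$ the weight $\lambda w$, and an off-diagonal one the weight $\lambda w-\delta>0$. This is a graded algebra. The map
\[
(y,\tilde y)\longmapsto\begin{pmatrix}y&\eps^{-\delta}(\tilde y-y)\\0&\tilde y\end{pmatrix}
\]
is linear and multiplicative. It therefore commutes with forming the signature, its logarithm and $\Theta$.

We apply Proposition \ref{moment} to the image of $(\ell,\tilde\ell)$. By \eqref{delta}, a new weight is at most $1/2$ exactly when $w\le1/2$, is less than $1$ exactly when $w\le1$, and is never $1$. So (A2) follows from Lemma \ref{cancel}, and (A3) from \eqref{adm}. Condition (A1) follows from \eqref{m} and
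\[
\big|\partial_\xi^k\big(\hat\varphi(\eps\xi)-1\big)\big|\le C_k|\xi|^{-k}\min(1,\eps|\xi|)\le C_k\,\eps^\delta|\xi|^{\delta-k},
\]
together with the same bound for $(\tilde\varphi,\tilde\eps)$. We conclude that \eqref{lam} holds uniformly in $\eps$, and that $\|S_{s,t}-\tilde S_{s,t}\|\le C\eps^\delta$ for $s,t\in[0,1]$.

The variables $\mathcal K(S^\eps)$ have bounded moments, and they control the modulus of continuity of $S^\eps$. Hence $S^\eps$ converges in probability, uniformly in $0\le s\le t\le1$, to a continuous limit $\mathbf S$ that does not depend on $\varphi$.

Let $\phi,\tilde\phi$ be the flows of the two equations. Cut $[0,t]$ into $n$ equal intervals and replace $\phi$ by $\tilde\phi$ on one interval at a time. By Lemma \ref{euler}, on the event $\mathcal K(S)+\mathcal K(\tilde S)\le K$,
\[
\sup_{t,x}|\phi_{0,t}(x)-\tilde\phi_{0,t}(x)|\le C_K\Big(n^{1-\gamma}+n\sup_{s\le t}|S_{s,t}-\tilde S_{s,t}|\Big).
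\]
Letting $\eps\to0$, then $n\to\infty$, then $K\to\infty$, we see that the solutions are Cauchy in probability. Their limit $X$ does not depend on $\varphi$. This proves (b).

Set $\mathbf P_{s,t}=V[\mathbf S_{s,t}]$. Using a compactly supported mollifier, we see that $\mathbf S_{s',t'}$ is a function of the increments of $B$ in $[s,t]$ whenever $s<s'<t'<t$. By continuity, so is $\mathbf S_{s,t}$.

Choose a sequence $\eps\to0$ along which the signatures and the solutions converge almost surely. By Fatou's lemma, almost surely $\mathcal K(S^\eps)$ is bounded along a further, random, subsequence. Passing to the limit in Lemma \ref{euler} gives $X_t=(\mathbf P_{s,t}\id)(X_s)+O((t-s)^\gamma)$. Let $Y$ be any path from $x$ with the expansion in Proposition \ref{intrinsic}, and let $t_k=kt/n$. Along the same subsequence,
\[
|Y_t-\phi_{0,t}(x)|\le C\sum_{k<n}|Y_{t_{k+1}}-\phi_{t_k,t_{k+1}}(Y_{t_k})|\le Cn\big(o(1/n)+\sup|S^\eps-\mathbf S|\big).
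\]
Letting $\eps\to0$ and then $n\to\infty$ gives $Y=X$.
\end{proof}

The implication (b)$\Rightarrow$(c) is immediate.

\subsection{Divergence}

\begin{proof}[Proof of \textup{(c)}$\Rightarrow$\textup{(a)} and of the last assertion of Theorem \ref{main}]
Assume (c), and suppose that compatibility fails at $h\le1/2$. We show that some solution moves by a fixed amount in a time that tends to zero, which contradicts tightness. We write $\eps=\eps_n$ and set
\[
T=\eps^{1-2h}\ \text{ if }h<\tfrac12,\qquad T=1/\log(1/\eps)\ \text{ if }h=\tfrac12,\qquad\bar\eps=\eps/T .
\]
Then $T\to0$, $\bar\eps\to0$ and $T\le\bar\eps^{\frac1{2h}-1}$. For fixed $A_0,A_1>0$,
\begin{equation}\label{crit}
T^{2h}\int_{A_0}^{A_1/\bar\eps}R^{-2h}dR\quad\text{has a finite positive limit, which does not depend on }A_0 .
\end{equation}

Take $\ell$ as in \eqref{ell}, with parameters $(\bar\eps,T)$ and with the centering counterterm $c$. By self-similarity, $(X_{Tt})_{t\le1}$ has the law of the solution $Y$ of $\dot Y_t=V[\ell_t](Y_t)$, where now
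\[
V_0=V_{0,n}:=TU_n+V[c].
\]
These fields lie in a fixed finite dimensional subspace of $C_b^\infty$.

\emph{Step 1: uniform bounds.} First apply Proposition \ref{moment} in $\A$ modulo the weights $w\ge h$, with the original weights and with $T$ replaced by $1$. Its hypotheses hold by \eqref{m} and Lemma \ref{cancel}. Restoring $T$ multiplies the component of weight $w$ by $T^w$, so
\begin{equation}\label{low}
\|S^{(w)}_{s,t}\|\le CT^w|t-s|^w(1+|t-s|)^C\qquad\text{for }w<h .
\end{equation}

Next we check the hypotheses in $\A^\lambda$. Let $\beta_i=\lambda\min(H_i,2h)<1$. For (A1) it is enough that
\[
T^{H_i}|\xi|^{-H_i}(1+\bar\eps|\xi|)^{-1}\le C|\xi|^{-\beta_i}\qquad\text{for }|\xi|\ge\tfrac12 .
\]
This is clear if $\beta_i\le H_i$. Otherwise it follows from $T^{H_i}\le\bar\eps^{\,\beta_i-H_i}$, which holds because $\beta_i\le H_i/(2h)$. Condition (A3) follows from \eqref{center}. By \eqref{delta} and Lemma \ref{cancel}, (A2) concerns only $w=h$. For $w'\le h$, formula \eqref{m} gives \eqref{psi} with the extra factor $T^{w'}\min(1,r/\bar\eps)$. With \eqref{low} this yields
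\[
\|\Theta^{(h)}_{r,a}\|\le CT^hr^{h-\frac12}\min(1,r/\bar\eps),
\]
and therefore
\[
\int_0^1\|\Theta_{r,a}^{(h)}\|^2\frac{dr}r\le CT^{2h}\Big(\bar\eps^{\,2h-1}+\int_1^{1/\bar\eps}R^{-2h}dR\Big)\le C .
\]
Thus \eqref{lam} holds uniformly in $n$.

\emph{Step 2: the fields $V_{0,n}$ are bounded.} Otherwise, along a subsequence, their norms $b_n$ tend to infinity and $V_{0,n}/b_n\to W\ne0$. The process $Y_{t/b_n}$ solves an equation of the same form, with $V_0=V_{0,n}/b_n$. Its signature $\tilde S_{s,t}$ is obtained from $S_{s/b_n,t/b_n}$ by replacing $e_0$ with $b_ne_0$.

The part of $\tilde S_{s,t}$ containing only the letter $e_0$ is $\exp((t-s)e_0)$. By \eqref{lam}, the part with $k$ letters $e_0$ and other letters of total weight $w'>0$ has norm at most
\[
C\,b_n^{\,k\delta-\lambda w'}(t-s)^{k(1-\delta)+\lambda w'} .
\]
Here $k\delta<H_*/2\le\lambda w'$. So $\mathcal K(\tilde S)$ is tight and $\tilde S_{0,t}\to\exp(te_0)$. By Lemma \ref{euler} there is $C$ such that, for each $t\in(0,1]$ and all large $n$,
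\[
\mathbb P\big(|Y_{t/b_n}-x-tW(x)|\le Ct^\gamma\big)\ge\tfrac12 .
\]
Choose $x$ with $W(x)\ne0$, and then $t$ small. This contradicts the tightness of $X$, since $Tt/b_n\to0$.

This step uses only \eqref{lam}. In the compatible case it applies with $T=1$ and $c=c^\eps$, and proves the last assertion of the theorem.

\emph{Step 3: the component of weight $h$ is not small.} Let $p=2$ if \eqref{C2} fails at weight $h$, and $p=3$ otherwise. Choose a point $x$ at which the corresponding vector field is not zero. Define $\Lambda(y)=(V[y^{(h)}]\id)(x)$ for $y\in\A\otimes\mathbb C$. We claim that, for some $\kappa>0$ and all $t\in(0,1]$,
\begin{equation}\label{lower}
\liminf_{n\to\infty}\|\Lambda(S_{0,t})\|\ge\kappa\sqrt t .
\end{equation}

By \eqref{low}, $S_{0,t}^{(h)}-(\log S_{0,t})^{(h)}\to0$ in $L^2$. By Lemma \ref{cancel} and parity, only the part of length $p$ of $(\log S_{0,t})^{(h)}$ contributes to the $p$th chaos. So it is enough to bound from below the $p$th chaos projection of $\Lambda(S^{[p]}_{0,t})$. By (G3), its squared norm is $\frac1{p!}\sum_{a_1,\dots,a_p}\int_{\R^p}|k|^2$, where
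\[
k(\xi)=T^h\prod_{l=1}^p\hat\varphi(\bar\eps\xi_l)\sum_{\sigma}J_t(\xi_{\sigma(1)},\dots,\xi_{\sigma(p)})\,\Lambda(z_{\sigma(1)}\cdots z_{\sigma(p)}).
\]
Here $\sigma$ runs over the permutations, $z_l$ is $m_{a_l}(\xi_l)$ with $\hat\varphi$ and $T$ replaced by $1$, and
\[
J_t(\xi)=\int_{0<u_1<\dots<u_p<t}e^{\ii(\xi_1u_1+\dots+\xi_pu_p)}du .
\]

Let $s=\xi_1+\dots+\xi_p$. Suppose that $|s|\le1/t$, that all $|\xi_l|$ are comparable to $|\xi|$, and that $t|\xi|$ is large. Direct integration gives
\[
J_t(\xi)=j(\xi)\int_0^te^{\ii su}du+O(|\xi|^{-p}),\qquad j(\xi)=\frac1{\ii\xi_1}\ \ (p=2),\qquad j(\xi)=\frac1{\xi_1\xi_3}\ \ (p=3).
\]
The sum over $\sigma$ in $k$ is then
\begin{equation}\label{amp}
\Xi(\xi)\int_0^te^{\ii su}du+O(|\xi|^{-\frac p2-h}),\qquad
\Xi(\xi)=\sum_\sigma j(\xi_{\sigma(1)},\dots,\xi_{\sigma(p)})\Lambda(z_{\sigma(1)}\cdots z_{\sigma(p)}).
\end{equation}
The function $\Xi$ is continuous on $(\R\setminus\{0\})^p$ and homogeneous of degree $1-\frac p2-h$. On the hyperplane $s=0$, expanding the brackets shows that
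\[
\Xi=\frac{\Lambda([z_1,z_2])}{\ii\xi_1}\ \ (p=2),\qquad
\Xi=\frac{\xi_2\,\Lambda([[z_1,z_2],z_3])+\xi_3\,\Lambda([[z_1,z_3],z_2])}{\xi_1\xi_2\xi_3}\ \ (p=3).
\]

We check that, for some $a_1,\dots,a_p$, the function $\Xi$ is not identically zero on this hyperplane. For $p=2$, take $\xi=(1,-1)$ and use the failure of \eqref{C2}. For $p=3$, take $\xi=(-1-\tau,\tau,1)$ with $\tau>0$. Up to a nonzero factor, $\Xi$ equals
\[
\sum_{\theta_1+\theta_2+\theta_3=h}(1+\tau)^{-\theta_1}\tau^{-\theta_2}\Big(\tau\,\Lambda\big([[\overline{y^{\theta_1}_{a_1}},y^{\theta_2}_{a_2}],y^{\theta_3}_{a_3}]\big)+\Lambda\big([[\overline{y^{\theta_1}_{a_1}},y^{\theta_3}_{a_3}],y^{\theta_2}_{a_2}]\big)\Big).
\]
Suppose that this sum vanishes for all $\tau>0$. Continue it analytically $l_1$ times around $-1$ and $l_2$ times around $0$. Each term is multiplied by $e^{-2\pi\ii(l_1\theta_1+l_2\theta_2)}$. These characters of $\mathbb Z^2$ are distinct, since $\theta_1,\theta_2\in(0,1)$, and hence linearly independent. So each term vanishes identically, and so does its coefficient of $\tau$. If this held for all $a_1,a_2,a_3$, then \eqref{C3} would hold at $x$, contrary to our choice.

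Consequently $|\Xi(\xi)|\ge C^{-1}|\xi|^{1-p/2-h}$ on a narrow cone around a ray of the hyperplane. Take $A_0$ large and $A_1$ small, independently of $t$ and $n$. Consider the part of the cone where $|s|\le1/t$ and $A_0/t\le|\xi|\le A_1/\bar\eps$. There \eqref{amp} gives $|k(\xi)|\ge C^{-1}T^ht\,|\xi|^{1-p/2-h}$. This set meets each shell $R\le|\xi|\le2R$ within the stated range in measure at least $C^{-1}R^{p-1}/t$. Hence, for large $n$,
\[
\int_{\R^p}|k|^2\ge C^{-1}\,t\,T^{2h}\int_{A_0/t}^{A_1/\bar\eps}R^{-2h}dR ,
\]
and \eqref{lower} follows from \eqref{crit}.

\emph{Step 4: conclusion.} Let $P_t=(V[S_{0,t}]\id)(x)-x$. By \eqref{low}, its terms of weight $w<h$ tend to zero in $L^2$. By Steps 1 and 2, its terms of weight $w>h$ have norm at most $Ct^{\lambda w}$, with $\lambda w>1/2$. So for every small $t$ we have $\|P_t\|\ge\frac\kappa2\sqrt t$ for large $n$. By (G1), $\mathbb P(|P_t|\ge\frac\kappa4\sqrt t)\ge p_0$, where $p_0>0$ depends on neither $t$ nor $n$.

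By Steps 1 and 2 and Lemma \ref{euler}, there is $C$ such that $|Y_t-x-P_t|\le Ct^\gamma$ with probability at least $1-p_0/2$. Fixing $t$ small, we obtain
\[
\liminf_{n\to\infty}\mathbb P\big(|X_{Tt}-x|\ge\tfrac\kappa8\sqrt t\big)\ge p_0/2 .
\]
Since $T\to0$, this contradicts tightness.
\end{proof}

\subsection{The counterterm and the corollary}

\begin{proof}[Proof of Theorem \ref{explicit}]
Condition \eqref{comm} clearly implies \eqref{C2} and \eqref{C3} for $w\le1/2$. If $\det Q>0$, taking coordinate vectors $u,v$ in \eqref{C2} gives the converse. Assume \eqref{comm}. By Section \ref{sec:conv}, it is enough to prove \eqref{adm} for $c^\eps=\sum_{i<j}c_{ij}^\eps[e_i,e_j]$. The last sentence of the theorem then follows from \eqref{cij} and the last assertion of Theorem \ref{main}.

Let $\frac12<H_{ij}\le1$ and $r^\eps_{ij}=\frac12R'_{ij}*\eps^{-1}\Phi(\cdot/\eps)$. Since $\Phi$ is even, \eqref{cov} and \eqref{cij} give
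\begin{equation}\label{cross}
\E\big[B^{i,\eps}_{0,v}\,\dot B^{j,\eps}_u\big]=r^\eps_{ij}(v-u)-r^\eps_{ij}(-u),\qquad r_{ij}^\eps(0)=c^\eps_{ij}.
\end{equation}
We have $\|R'_{ij}(\cdot-x)-R'_{ij}\|_{L^1[-1,1]}\le C|x|^{1/2}$, and $\int|x||\Phi(x)|dx<\infty$ because all derivatives of $\hat\varphi$ are in $L^2$. So $r_{ij}^\eps=\frac12R'_{ij}+O(\eps^{1/2})$ in $L^1[-1,1]$.

We compute in the truncated algebra whose only relations are $[e_i,e_j]=0$ for $H_{ij}\le1/2$. It maps onto $\A$, and it is graded by the number of occurrences of each letter. In weights at most $1$, the letter $e_0$ contributes only the constant $e_0$ to $\log S_{0,1}$. Consider the component with letters $i_1,\dots,i_n\ge1$, where $H_{i_1}\le\dots\le H_{i_n}$ and $\sum_lH_{i_l}\le1$.

If $n$ is odd, this component is centered, by the symmetry $B\to-B$. Let $n$ be even. If $H_{i_1}+H_{i_n}\le1/2$, or if all the letters are equal, then $e_{i_1}$ commutes with the other letters. The component is a Lie element, so it vanishes. In the remaining case, if $n\ge4$, then
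\[
H_{i_{n-2}}+H_{i_{n-1}}\le1-H_{i_1}-H_{i_n}<\tfrac12 .
\]
So for every even $n$, the letters of $I=\{i_1,\dots,i_{n-1}\}$ commute with each other, the letter $j=i_n$ is not in $I$, and $\frac12<H_{ij}\le1$ for $i\in I$.

Set all other letters, and all words containing $e_j$ twice, equal to zero. With $y_u=\sum_{i\in I}B^{i,\eps}_{0,u}e_i$, variation of constants gives
\[
S_{0,1}=\Big(1+\int_0^1e^{\ad y_u}\Big(\dot B^{j,\eps}_ue_j-\sum_{i\in I}c^\eps_{ij}[e_i,e_j]\Big)du\Big)e^{y_1}.
\]
The derivative of $e^{\ad y}e_j$ in the $i$th coordinate of $y$ is $e^{\ad y}[e_i,e_j]$. Hence the coordinates of our component are finite sums of terms
\[
P_1(y_1)\int_0^1\Big(P_2(y_u)\dot B^{j,\eps}_u-\sum_{i\in I}c^\eps_{ij}\,\partial_iP_2(y_u)\Big)du,
\]
with fixed polynomials $P_1,P_2$. Apply Gaussian integration by parts and \eqref{cross}. As in \cite{BFGMS}, the constants $c^\eps_{ij}$ cancel. The mean is
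\[
\sum_{i\in I}\int_0^1\Big(\E[\partial_iP_1(y_1)P_2(y_u)]\big(r^\eps_{ij}(1-u)-r^\eps_{ij}(-u)\big)-\E[P_1(y_1)\partial_iP_2(y_u)]\,r^\eps_{ij}(-u)\Big)du .
\]
Since $\|B^\eps_{0,u}-B_{0,u}\|\le C\eps^{H_*}$, this converges at rate $\eps^{\min(H_*,1/2)}$ to a limit independent of $\varphi$. This proves \eqref{adm}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{universal}]
Multiply the generators of the free nilpotent Lie group of step $N$ by a cutoff function. This gives fields in $C_b^\infty$ that satisfy no nontrivial Lie relation of length at most $N$. So \eqref{C2} holds for all fields and all $w\le1/2$ if and only if $u_i\overline{v_j}=u_j\overline{v_i}$ whenever $i\ne j$, $H_{ij}\le1/2$ and $u,v$ are in the range of $Q$.

The vectors $(u_i,u_j)$ form the range of the corresponding $2\times2$ principal submatrix of $Q$. The identity says that this range is a complex line invariant under conjugation. Equivalently, the submatrix is real and singular, that is, $\eta_{ij}=0$ and $|\rho_{ij}|=\rho_{\max}(H_i,H_j)$.

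Assume this, and let $H_1=H_*$. If $H_j+H_*\le1/2$, then row $j$ of $M$ is a real multiple of row $1$. Two such components with the same exponent would coincide up to sign, so these exponents are distinct. No row of $M$ is zero. Hence \eqref{C3} says that $[[V_i,V_j],V_k]=0$ whenever $H_i+H_j+H_k\le1/2$. This holds for all fields exactly when there is no such triple with $i\ne j$. That is the condition $H_i+H_j+\min(H_i,H_j)>1/2$ for all $i\ne j$.

For the free fields above, $\A$ is the truncated tensor algebra. The limit $\mathbf S$ of Section \ref{sec:conv}, with $e_0$ set to zero, is the required rough path.
\end{proof}

\subsection{The estimator}

\begin{proof}[Proof of Theorem \ref{estimator}]
Let $L_n=\sum_{k<n}(B^1_kB^2_{k+1}-B^1_{k+1}B^2_k)$, so that $\tilde\eta_n$ has the law of $L_n/n$. By \eqref{cov}, the $k$th summand has mean $\eta(1+k^H-(k+1)^H)$. Thus
\begin{equation}\label{meanL}
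\E L_n=\eta\,(n-n^H).
\end{equation}
Put $x_k=e^{\ii k\xi}-1$, $x'_k=e^{\ii k\xi'}-1$ and $D_n(s)=\sum_{k<n}e^{\ii ks}$. The spectral kernel of $L_n$ is
\[
k_n(\xi,\xi')=\sum_{k<n}(x_kx'_{k+1}-x_{k+1}x'_k)=(e^{\ii\xi'}-e^{\ii\xi})D_n(\xi+\xi')+e^{\ii n\xi}-e^{\ii n\xi'} .
\]
It is antisymmetric, so Wick's formula gives
\[
\Var L_n=\int_{[-\pi,\pi]^2}|k_n|^2\,\Psi,\qquad\Psi(\xi,\xi')=F_{11}(\xi)F_{22}(\xi')-\Re\big(F_{12}(\xi)F_{21}(\xi')\big).
\]
Write $\langle\xi\rangle$ for the distance from $\xi$ to $2\pi\mathbb Z$. Then
\begin{equation}\label{kn}
|k_n(\xi,\xi')|\le C\,(1\wedge n\langle\xi\rangle)(1\wedge n\langle\xi'\rangle)\Big(1+\frac{n(\langle\xi\rangle\wedge\langle\xi'\rangle)}{1+n\langle\xi+\xi'\rangle}\Big).
\end{equation}
If $\langle\xi\rangle,\langle\xi'\rangle\ge1/n$, this follows from the formula for $k_n$. If $\langle\xi\rangle\le1/n$, it follows from $k_n=x_nx_n'-\sum_{k<n}(x'_k+x'_{k+1})(x_{k+1}-x_k)$. The remaining case is symmetric.

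\emph{The case $H\le1/2$.} Let $\mathcal R=\{\langle\xi\rangle\ge1/n,\ \langle\xi+\xi'\rangle\le\langle\xi\rangle/2\}$. Outside $\mathcal R$ the last factor in \eqref{kn} is bounded, so this region contributes $O(n^{2H})$ to the variance. Also $\int_{\mathcal R}|\Psi|=O(n^{2H})$. On $\mathcal R$, the first term of $k_n$ alone contributes
\[
2\pi n\int_{1/n\le|\xi|\le\pi}\int_{|s|\le|\xi|/2}\frac{|D_n(s)|^2}{2\pi n}\,g(\xi,s)\,ds\,d\xi,\qquad g(\xi,s)=|e^{\ii(s-\xi)}-e^{\ii\xi}|^2\,\Psi(\xi,s-\xi).
\]
In this range $|g|\le C|\xi|^{-2H}$ and $|\partial_sg|\le C|\xi|^{-2H-1}$. The Fej\'er kernel $|D_n|^2/(2\pi n)$ has mass one on $[-\pi,\pi]$, and it integrates $|s|^{1/2}$ to $O(n^{-1/2})$. So the inner integral equals $g(\xi,0)+O(|\xi|^{-2H}(n|\xi|)^{-1/2})$, where
\[
g(\xi,0)=4\sin^2\xi\,\big(F_{11}F_{22}-\Re F_{12}^2\big)(\xi).
\]
As $\xi\to0$ we have $g(\xi,0)\sim4(Q_{11}Q_{22}-\Re Q_{12}^2)|\xi|^{-2H}$. The other terms of $k_n$ are bounded, and hence negligible by the Cauchy--Schwarz inequality. Therefore $\Var L_n\sim\sigma^2n$ for $H<1/2$, and $\Var L_n\sim16\pi(Q_{11}Q_{22}-\Re Q_{12}^2)\,n\log n$ for $H=1/2$. Both constants are positive because $\det Q>0$.

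The variable $n^{-H}L_n$ has the law of
\[
A_n(B)=\sum_{k<n}\big(B^1_{k/n}B^2_{(k+1)/n}-B^1_{(k+1)/n}B^2_{k/n}\big).
\]
If a path is in the Cameron--Martin unit ball of $B$, its $i$th component is in that of $B^i$. By (G5), the quadratic forms $A_n$ are bounded on this ball, uniformly in $n$. Since $\Var A_n(B)\to\infty$, (G4) gives asymptotic normality. The bias in \eqref{meanL} is negligible.

\emph{The case $H>1/2$.} On $\R^2$, the kernel of $A_n(B)$ is $k_n(\xi/n,\xi'/n)$. It converges pointwise to
\[
k_\infty(\xi,\xi')=\ii(\xi'-\xi)\int_0^1e^{\ii(\xi+\xi')u}du+e^{\ii\xi}-e^{\ii\xi'} .
\]
We check convergence in $L^2(f_{11}\otimes f_{22})$. On $[-n,n]^2$, \eqref{kn} gives the dominating function
\[
C(1\wedge|\xi|)(1\wedge|\xi'|)\Big(1+\frac{|\xi|\wedge|\xi'|}{1+|\xi+\xi'|}\Big),
\]
which is square integrable because $2H>1$. On $\{|\xi|>n\}$, integrate first in $\xi$, one period at a time. By \eqref{kn}, the squared norm on this set is at most
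\[
Cn^{-1-2H_1}\int_\R(1\wedge|\xi'|)^2\big(n+(|\xi'|\wedge n)^2\big)f_{22}(\xi')\,d\xi'\le C(n^{-2H_1}+n^{1-2H}).
\]
The set $\{|\xi'|>n\}$ is treated in the same way.

Hence $A_n(B)-\E A_n(B)$ converges in $L^2$ to the element $\mathcal L_0$ of the second chaos with kernel $k_\infty$. Its variance is at least $\frac{\det Q}{Q_{11}Q_{22}}\int|k_\infty|^2f_{11}\otimes f_{22}>0$, so it is not Gaussian by (G4). By \eqref{meanL}, $n^{1-H}(\tilde\eta_n-\eta)$ converges in law to $\mathcal L_0-\eta$.

Finally, the integral in the definition of $\mathcal L$ has kernel $k_\infty(\xi,\xi')\hat\varphi(\eps\xi)\hat\varphi(\eps\xi')$, so its centered version tends to $\mathcal L_0$. The first identity in \eqref{cross} holds also for $H>1$, and then $r_{12}^\eps(0)\to0$. So in all cases the mean of the integral, minus $2c_{12}^\eps$, tends to $\frac12(R_{12}(-1)-R_{21}(-1))=-\eta$. Thus $\mathcal L=\mathcal L_0-\eta$.
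\end{proof}

\appendix

\section{Gaussian tools}\label{appA}

For (G1)--(G4) see \cite{NP}.
\begin{itemize}
\item[(G1)] On a fixed finite sum of Wiener chaoses, all $L^p$ norms with $1\le p<\infty$ are equivalent. By the Paley--Zygmund inequality, $\mathbb P(|F|\ge\frac12\|F\|)\ge p_0>0$ on such a space.
\item[(G2)] If $F$ has a square integrable Malliavin derivative $DF$, then $\Var F\le\E|DF|^2$. For the noise $(Z_a)$, $|DF|$ is the norm in $L^2(\R;\mathbb C^d)$.
\item[(G3)] The projection of a product of $p$ Wiener integrals on the $p$th chaos is the multiple integral of the tensor product of their kernels. If the product of any two of the factors has mean zero, the whole product equals this projection. A multiple integral with kernel $k$ has squared norm $\frac1{p!}\|\sum_\sigma k\circ\sigma\|_{L^2}^2$.
\item[(G4)] An element of the second chaos has the form $\sum_k\mu_k(N_k^2-1)$, with independent standard normal $N_k$. It is not Gaussian unless it is zero. A normalized sequence of such elements is asymptotically normal if $\max_k\mu_k^2/\sum_k\mu_k^2\to0$. For a centered quadratic form in a Gaussian process, $\max_k|\mu_k|$ is the supremum of the absolute value of the form on the Cameron--Martin unit ball.
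\item[(G5)] The Cameron--Martin space of an fBm on $[0,1]$ with exponent $H_i<1/2$ embeds continuously in the paths of finite $p$-variation for every $p>(H_i+\frac12)^{-1}$, and so for some $p<2$ \cite{FV}. By Young's inequality, if $p<2$ and $f_0=0$, every left-point Riemann sum of $\int f\,dg$ is bounded by $C_p\|f\|_{p\text{-var}}\|g\|_{p\text{-var}}$.
\end{itemize}

\section{An Euler estimate}\label{appB}

We use the notation of Section \ref{sec:alg}, and write $\mathcal E(y)=V[y]\id$. For $f:\R^q\to\R^q$ let $|f|_1=\sup|f|+\sup|Df|$.

\begin{lemma}\label{euler}
Let $\ell:[0,1]\to\g$ be continuous, with signature $S$ and $\mathcal K(S)\le K$. For $0\le s\le t\le1$, the flow $\phi_{s,t}$ of $\dot X_t=V[\ell_t](X_t)$ satisfies
\[
|\phi_{s,t}-\mathcal E(S_{s,t})|_1\le C(t-s)^\gamma,\qquad\sup|D\phi_{s,t}|\le C .
\]
The constant depends only on $K$, $\A$, $\alpha$ and bounds on finitely many derivatives of $V_0,\dots,V_d$.
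\end{lemma}

\begin{proof}
Let $s\le u\le t\le s+\tau$, and write $\mathcal E_{s,t}=\mathcal E(S_{s,t})$. The element $l=\log S_{s,u}$ lies in $\g$ and satisfies $|l^{[n]}|\le C\tau^{n\alpha}$. Let $\Pi$ be the time one flow of the vector field $V[l]$. Let $f$ have bounded derivatives of all positive orders. Taylor's formula gives, in the norm $|\cdot|_1$,
\[
f\circ\Pi=\sum_{k\le N}\frac{V[l]^kf}{k!}+O(\tau^\gamma)=V[S_{s,u}]f+O(\tau^\gamma).
\]
Apply this to $f=\id$ and to $f=\mathcal E_{u,t}$. Since $S_{s,u}S_{u,t}=S_{s,t}$, we obtain
\[
|\mathcal E_{u,t}\circ\mathcal E_{s,u}-\mathcal E_{s,t}|_1\le C\tau^\gamma .
\]

Let $\omega(\tau)=\sup_{t-s\le\tau}|\phi_{s,t}-\mathcal E_{s,t}|_1$. Take $u=(s+t)/2$ and write
\[
\phi_{s,t}-\mathcal E_{s,t}=(\phi_{u,t}-\mathcal E_{u,t})\circ\phi_{s,u}+(\mathcal E_{u,t}\circ\phi_{s,u}-\mathcal E_{u,t}\circ\mathcal E_{s,u})+(\mathcal E_{u,t}\circ\mathcal E_{s,u}-\mathcal E_{s,t}).
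\]
The maps $\mathcal E_{s,u}-\id$ and $\mathcal E_{u,t}-\id$ are $O(\tau^\alpha)$, together with their first two derivatives. Hence
\[
\omega(\tau)\le\big(2+C\tau^\alpha+\omega(\tau/2)\big)\,\omega(\tau/2)+C\tau^\gamma .
\]
Since $\gamma>1$, we can choose $A$ and then $\tau_0$ so that $(2+C\tau_0^\alpha+A\tau_0^\gamma)2^{-\gamma}A+C\le A$. For $\tau\le\tau_0$, the bound $\omega(\tau)\le A\tau^\gamma$ then passes from $\tau/2$ to $\tau$.

For the fixed path $\ell$, both $\phi_{s,t}$ and $\mathcal E_{s,t}$ equal $\id+\int_s^tV[\ell_v]\,dv+O((t-s)^2)$. As $\gamma<2$, the bound holds for all sufficiently small $\tau$, and therefore for all $\tau\le\tau_0$. Longer intervals are handled by composing at most $\lceil1/\tau_0\rceil$ flows.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ACLP} P.-O. Amblard, J.-F. Coeurjolly, F. Lavancier, and A. Philippe. Basic properties of the multivariate fractional Brownian motion. \emph{S\'eminaires et Congr\`es}, 28, 2013.

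\bibitem{Bai} I. Bailleul. Flows driven by rough paths. \emph{Rev. Mat. Iberoam.}, 31, 2015.

\bibitem{BFGMS} C. Bayer, P. K. Friz, P. Gassiat, J. Martin, and B. Stemper. A regularity structure for rough volatility. \emph{Math. Finance}, 30, 2020.

\bibitem{BYZ} M. Bibinger, J. Yu, and C. Zhang. Modeling and forecasting realized volatility with multivariate fractional Brownian motion. arXiv:2504.15985.

\bibitem{BFGJ} O. Bonesini, E. Ferrucci, I. Gasteratos, and A. Jacquier. Rough differential equations for volatility. arXiv:2412.21192.

\bibitem{BCF} Y. Bruned, I. Chevyrev, and P. K. Friz. Examples of renormalized SDEs. In \emph{Stochastic Partial Differential Equations and Related Fields}. Springer, 2018.

\bibitem{CH} A. Chandra and M. Hairer. An analytic BPHZ theorem for regularity structures. arXiv:1612.08138.

\bibitem{CF} I. Chevyrev and E. Ferrucci. Locality of rough path lifts. arXiv:2606.21049.

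\bibitem{CQ} L. Coutin and Z. Qian. Stochastic analysis, rough path analysis and fractional Brownian motions. \emph{Probab. Theory Related Fields}, 122, 2002.

\bibitem{Dav} A. M. Davie. Differential equations driven by rough paths: an approach via discrete approximation. \emph{Appl. Math. Res. Express}, 2008.

\bibitem{DP} G. Didier and V. Pipiras. Integral representations and properties of operator fractional Brownian motions. \emph{Bernoulli}, 17, 2011.

\bibitem{Doss} H. Doss. Liens entre \'equations diff\'erentielles stochastiques et ordinaires. \emph{Ann. Inst. H. Poincar\'e Sect. B}, 13, 1977.

\bibitem{DGP} R. Dugo, G. Giorgio, and P. Pigato. The multivariate fractional Ornstein--Uhlenbeck process. arXiv:2408.03051.

\bibitem{DGP2} R. Dugo, G. Giorgio, and P. Pigato. Multivariate rough volatility. arXiv:2412.14353.

\bibitem{FGL} P. Friz, P. Gassiat, and T. Lyons. Physical Brownian motion in a magnetic field as a rough path. \emph{Trans. Amer. Math. Soc.}, 367, 2015.

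\bibitem{FV} P. Friz and N. Victoir. A variation embedding theorem and applications. \emph{J. Funct. Anal.}, 239, 2006.

\bibitem{GK} P. Gassiat and T. Klose. Gaussian rough paths lifts via complementary Young regularity. arXiv:2311.04312.

\bibitem{Hai} M. Hairer. Renormalisation in the presence of variance blowup. arXiv:2401.10868.

\bibitem{HS} M. Hairer and R. Steele. The BPHZ theorem for regularity structures via the spectral gap inequality. \emph{Arch. Ration. Mech. Anal.}, 248, 2024.

\bibitem{LPS} F. Lavancier, A. Philippe, and D. Surgailis. Covariance function of vector self-similar processes. \emph{Statist. Probab. Lett.}, 79, 2009.

\bibitem{LOTT} P. Linares, F. Otto, M. Tempelmayr, and P. Tsatsoulis. A diagram-free approach to the stochastic estimates in regularity structures. \emph{Invent. Math.}, 237, 2024.

\bibitem{NP} I. Nourdin and G. Peccati. \emph{Normal Approximations with Malliavin Calculus}. Cambridge University Press, 2012.

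\bibitem{NT} D. Nualart and S. Tindel. A construction of the rough path above fractional Brownian motion using Volterra's representation. \emph{Ann. Probab.}, 39, 2011.

\bibitem{Str} R. S. Strichartz. The Campbell--Baker--Hausdorff--Dynkin formula and solutions of differential equations. \emph{J. Funct. Anal.}, 72, 1987.

\bibitem{Suss} H. J. Sussmann. On the gap between deterministic and stochastic ordinary differential equations. \emph{Ann. Probab.}, 6, 1978.

\bibitem{TU} S. Tindel and J. Unterberger. The rough path associated to the multidimensional analytic fBm with any Hurst parameter. \emph{Collect. Math.}, 62, 2011.

\end{thebibliography}

\end{document}
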